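# The exact price of an unknown index in pointwise single-index estimation

Claude

*Autonomous unpublished manuscript*

**Résumé.** Dans le modèle single-index, en toute dimension, nous établissons une inégalité d'oracle qui ne fait intervenir que le biais au point d'estimation. Nous déterminons aussi le risque minimax ponctuel sur toute classe convexe symétrique de fonctions de lien, avec la constante exacte lorsque le domaine est une boule.

**Abstract.** We estimate a single-index function at a point, in Gaussian white noise of any dimension, when both the link and the index are unknown. We prove a local oracle inequality that involves only the bias at the point of estimation, and we show that it is optimal for every bias profile. We then determine the minimax risk over an arbitrary symmetric convex class of links, for observations on a ball centred at the point. Up to absolute constants, it is a modulus of continuity in a multiscale norm. For classes that absorb polynomials, this modulus is the exact asymptotic risk. On the cube the same modulus gives the rate for translation invariant classes stable under a cut-off, and adaptation is free over every nested family of such classes.

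**Keywords.** Adaptive estimation, Oracle inequality, Single-index model, Modulus of continuity, Exact constant, Lower bound.

***Model and set-up.*** Let $d\ge2$ and $\varepsilon>0$. The data are
$$Y_\varepsilon(\mathrm dt)=F(t)\,\mathrm dt+\varepsilon W(\mathrm dt),\quad t\in\mathcal D,\qquad F(t)=f(t^\top\theta^*),$$
where $W$ is a white noise and $\mathcal D=[-1,1]^d$ unless stated otherwise. The index $\theta^*\in\mathbb S^{d-1}$ and the link $f$ are unknown. We assume only that $f$ is Borel and locally square integrable. For $r\ge1$ and $x\in[-1/2,1/2]^d$ the risks are
$$\mathcal R^{(\varepsilon)}_{r,x}(\hat F,F)=\big(\mathbb E|\hat F(x)-F(x)|^r\big)^{1/r},\qquad \mathcal R^{(\varepsilon)}_r(\hat F,F)=\mathbb E\|\hat F-F\|_r,$$
with the $L_r$ norm taken on $[-1/2,1/2]^d$.

We work with the centred link $g(u)=f(x^\top\theta^*+u)$, so that $F(x)=g(0)$. For a class $\mathbb G$ of centred links, the minimax risk is
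$$\mathcal R_\varepsilon(\mathbb G,\mathcal D)=\inf_{\tilde F}\ \sup_{g\in\mathbb G,\ \theta^*\in\mathbb S^{d-1}}\mathcal R^{(\varepsilon)}_{r,x}(\tilde F,F).$$

Throughout, $\mathcal K$ is an even Lipschitz function supported in $[-1/2,1/2]$, with $\int\mathcal K=1$. Put $\mathcal K_h=h^{-1}\mathcal K(\cdot/h)$ and
$$\Delta_{\mathcal K,f}(h,y)=\sup_{0<\delta\le h}\Big|\int\mathcal K_\delta(u)f(y+u)\,\mathrm du-f(y)\Big|.$$

***Objectives.*** For $d=2$ and bounded $f$, Lepski and Serdyukova [13, Theorem 1] proved
$$\mathcal R^{(\varepsilon)}_{r,x}(\hat F,F)\le C\varepsilon\sqrt{\ln(1/\varepsilon)/h^*}.\tag{1}$$
Here $h^*$ is the supremum of the $h\in[\varepsilon^2,1]$ such that $\sqrt h\,\Delta^*(h)\le\|\mathcal K\|_\infty\varepsilon\sqrt{\ln(1/\varepsilon)}$. The quantity $\Delta^*(h)$ is the larger of $\Delta_{\mathcal K,f}(h,\cdot)$ and its Hardy–Littlewood maximal function, both evaluated at $x^\top\theta^*$. They deduced the minimax rate over Hölder classes and showed that adaptation to these classes is free, which is false for a known index [11].

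The regression model is treated in [14]. Goldenshluger and Lepski [7] obtained the Hölder upper bound in any dimension, from an inequality in which the bias is integrated against all the other kernels of the family. Lower bounds for multi-index Hölder classes are given in [18, 19].

These results leave three questions, which we answer.

1. *Must the oracle look at the link away from $x^\top\theta^*$?* It need not. Theorem 1 removes the maximal function from (1), in every dimension, and Theorem 3 shows that the new bound is optimal.
2. *What does the unknown index cost on a general class of links?* For a known index and a convex class, the risk is given by the $L_2$ modulus of continuity [5, 6]. For finite unions of convex sets, the general bounds of [3, 8] leave a factor that grows with the number of sets. Theorem 2 finds the correct modulus for the union over all directions, together with the exact constant.
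3. *Is free adaptation special to Hölder classes?* It is not; see Theorems 3 and 4.

Section 1 constructs the estimators and states the oracle inequalities. Section 2 contains the minimax and adaptive results. Proofs are in Section 3, and the lemmas are proved in the Appendix.

## 1. Oracle approach

Let $B$ be the ball of radius $a$ centred at $x$. We take $a=1/2$ when $\mathcal D$ is the cube, and our estimators use only the data in $B$. Let $w(u)\propto(a^2-u^2)_+^{(d-1)/2}$ be the $(d-1)$-volume of the section $\{t\in B:(t-x)^\top\theta=u\}$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H=L_2([-a,a],w)$. Let $p_n$ be the orthonormal polynomials of $H$, put $g_n=\langle g,p_n\rangle$, and let $\Pi_n$ be the projection onto polynomials of degree at most $n$. Finally, set
$$e_{n,\theta}(t)=p_n\big((t-x)^\top\theta\big)\mathbf 1_B(t),\qquad \rho_n=C_n^{d/2}/C_n^{d/2}(1),$$
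where $C^{d/2}_n$ is the Gegenbauer polynomial. We write $Y(\Phi)=\int\Phi\,\mathrm dY_\varepsilon$ and $W(\Phi)=\int\Phi\,\mathrm dW$.

***Oracle estimator.*** An oracle that knows $\theta^*$ can take any even $k\in H$ and compute
$$Y\Big(\sum_n k_ne_{n,\theta^*}\Big)\sim\mathcal N\big(\langle k,g\rangle,\varepsilon^2\|k\|^2\big).$$
The choice $k=\mathcal K_h/w$ gives a kernel estimator with bandwidth $h$.

We shall reproduce the mean $\langle k,g\rangle$ without knowing $\theta^*$. The cost is that $\|k\|$ is replaced by a larger norm. For $\tau\ge1$ define
$$V_\tau=\big\{v\in H:\ \|\Pi_nv\|^2\le\tau+2(d-1)\ln(n+1)\ \ \forall n\ge0\big\},\qquad |k|_\tau=\sup_{v\in V_\tau}\langle k,v\rangle.\tag{2}$$
Clearly $|k|_\tau\ge\max(|k|_1,\sqrt\tau\,\|k\|)$ and $|\Pi_nk|_\tau\le|k|_\tau$.

For even $k$ with $|k|_1<\infty$, put
$$\Phi_{\theta,\nu}=\sum_{n\text{ even}}k_n\,\frac{e_{n,\theta}+e_{n,\nu}}{1+\rho_n(\theta^\top\nu)},\qquad T_k=\min_{\theta\in\mathbb S^{d-1}}\ \max_{\nu\in\mathbb S^{d-1}}Y(\Phi_{\theta,\nu}).\tag{3}$$
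The denominators are at least $1/2$ by Lemma 1 below.

**Proposition 1.** *Let $Z_k=\max_\nu|W(\Phi_{\theta^*,\nu})|$. For every link and every index,*
$$|T_k-\langle k,g\rangle|\le\varepsilon Z_k,\qquad \mathbb P\big(Z_k>\mathbb EZ_k+2\|k\|z\big)\le e^{-z^2/2}\quad(z\ge0).$$
*Moreover:*

*(i) $\mathbb EZ_k\le C_0|k|_1$, with an absolute constant $C_0$.*

*(ii) For each $\delta>0$ there is $\tau_0(\delta,d)$ such that $\mathbb EZ_k\le(1+\delta)|k|_\tau$ for all $\tau\ge\tau_0$ and all $k$.*

Symmetric auxiliary kernels indexed by pairs appear in [7, 13], and min–max combinations of pairwise linear estimates appear in [8]. The particular feature of (3) is that $\Phi_{\theta,\nu}$ has *exactly* the oracle's bias whenever one of $\theta,\nu$ is the true index.

***Selection rule.*** Take even $k_j\in H$, $j\ge0$, and nondecreasing numbers $\sigma_j\to\infty$ such that
$$|k_j|_{j+1}\le\sigma_j\le2^j\sigma_0.\tag{4}$$
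From here on, when a sequence of kernels is given, $k_j$ denotes its $j$th member. Put $\lambda=C_0+4\sqrt r+1$ and
$$\mathrm{TH}_j=\lambda\varepsilon\sigma_j,\qquad R_j=\sup_{i\ge j}\big(|T_{k_i}-T_{k_j}|-2\,\mathrm{TH}_i\big)_+.$$
Let $\hat\jmath$ be the smallest minimiser of $R_j+2\,\mathrm{TH}_j$, with $\hat\jmath=0$ if every $R_j$ is infinite. Set $\hat F(x)=T_{k_{\hat\jmath}}$. This step is Lepski's method [11], in the minimisation form of [7].

**Proposition 2.** *Let $b_j=\sup_{i\ge j}\big(|\langle k_i,g\rangle-g(0)|-\varepsilon\sigma_i\big)_+$. Then*
$$\mathcal R^{(\varepsilon)}_{r,x}(\hat F,F)\le\inf_{j\ge0}\{5b_j+C(r)\,\varepsilon\sigma_j\}.$$

Denote by $\hat F_{\mathcal K}$ the estimator obtained from
$$h_j=2^{-j-1},\qquad k_j=\mathcal K_{h_j}/w,\qquad \sigma_j=C_1\sqrt{(j+1)2^j}.$$
The constant $C_1=C_1(d,\mathcal K)$ is chosen so that (4) holds; see Section 3.4.

**Theorem 1. *Local and global oracle inequalities.*** *Put*
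$$A^{(\varepsilon)}_{f,\theta^*}(x)=\inf_{0<h\le1}\Big\{\Delta_{\mathcal K,f}(h,x^\top\theta^*)+\varepsilon\sqrt{\ln(e/h)/h}\Big\}.$$
*There is $C=C(d,r,\mathcal K)$ such that, for all $\varepsilon$, $f$, $\theta^*$ and $x$,*
$$\mathcal R^{(\varepsilon)}_{r,x}(\hat F_{\mathcal K},F)\le C A^{(\varepsilon)}_{f,\theta^*}(x),\qquad \mathcal R^{(\varepsilon)}_{r}(\hat F_{\mathcal K},F)\le C\big\|A^{(\varepsilon)}_{f,\theta^*}\big\|_r.$$

This is the type of bound known for univariate functions [12]. It implies (1), up to the value of the constant, because $\Delta\le\Delta^*$ and $\ln(e/h)\le3\ln(1/\varepsilon)$ for $h\ge\varepsilon^2$ and $\varepsilon\le e^{-1}$.

The gain over (1) can be large. Let $y=x^\top\theta^*$, and suppose that $f$ vanishes on $[y-1/2,y+1/2]$. Theorem 1 then gives $C\varepsilon$, whatever $f$ does elsewhere. For (1) the situation is different:

- A single unit jump at $y+3/4$ gives $\Delta^*(h)\ge ch$. The right side of (1) is then at least $c(\varepsilon\sqrt{\ln(1/\varepsilon)})^{2/3}$.
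- If $f(u)=\cos(u/\varepsilon^2)$ on $(y+1/2,y+3/4)$, then $\Delta^*(h)\ge c$ for $h\ge C\varepsilon^2$. The right side of (1) does not tend to zero.

## 2. Adaptive estimation

***Minimax risk over a convex class.***

**Definition 1.** A nonempty class $\mathbb G$ of centred links is *admissible* if it is convex and stable under $g\mapsto-g$ and $g\mapsto g(-\,\cdot)$. Its *modulus* is
$$\omega_\tau(\varepsilon,\mathbb G)=\sup\{g(0):\ g\in\mathbb G,\ g\in\varepsilon V_\tau\}.$$
The class *absorbs polynomials* if every polynomial coincides on $[-a,a]$ with a multiple of an element of $\mathbb G$.

**Theorem 2.** *Let the observation domain be the ball $B$, of any radius, and let $\mathbb G$ be admissible.*

*(i) There is an absolute constant $C$ such that, for all $d\ge2$, $r\ge1$ and $\varepsilon>0$,*
$$\tfrac1{90}\,\omega_r(\varepsilon,\mathbb G)\le\mathcal R_\varepsilon(\mathbb G,B)\le C\,\omega_r(\varepsilon,\mathbb G).$$

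*(ii) If $\mathbb G$ absorbs polynomials and its modulus is finite, then for fixed $d$ and $r$,*
$$\lim_{\varepsilon\to0}\frac{\mathcal R_\varepsilon(\mathbb G,B)}{\omega_1(\varepsilon,\mathbb G)}=1.$$

*In both parts the upper bound is attained by an estimator of the form (3).*

Thus ignorance of the index replaces the constraint $\|g\|\le\varepsilon$ of [5, 6] by one constraint for each degree:
$$\|\Pi_ng\|^2\le\varepsilon^2\big(1+2(d-1)\ln(n+1)\big).$$
The same nested constraints describe the ground state of Derrida's generalised random energy model [4]. Hölder classes satisfy the assumptions of (ii). The next two examples show that the price is not always the factor $\ln(1/\varepsilon)$ in the variance. Both use the limit $p_n(0)^2\to2/(\pi aw(0))$ along even $n$, which follows from Stirling's formula.

*Analytic links.* Let $\mathbb G$ consist of the links equal to $\sum g_np_n$ on $[-a,a]$, with $|g_n|\le e^{-\gamma n}$. Then
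$$\mathcal R_\varepsilon(\mathbb G,B)\sim\varepsilon\sqrt{\frac{2(d-1)\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon)}{\pi a\gamma\,w(0)}}.$$
To see this, let $N=\lfloor\gamma^{-1}\ln(1/\varepsilon)\rfloor$. The bound $g(0)\le\|\Pi_Ng\|\,(\sum_{n\le N}p_n(0)^2)^{1/2}+C\varepsilon$ gives the upper estimate of $\omega_1$. For the lower estimate, take $g_n\propto p_n(0)$ on $N/\ln N<n\le N$ and $g_n=0$ elsewhere, with $\|g\|^2=2(d-1)\varepsilon^2\ln(N/\ln N)$.

*Lacunary links.* On the span of the $p_n$ with $n=2^{2^j}$, $1\le j\le J$, we have $\omega_1\asymp\varepsilon2^{J/2}$. Keeping only the constraint at the largest degree would give $\varepsilon\sqrt J\,2^{J/2}$. So the whole family of constraints in (2) matters.

***Pointwise adaptive estimation.*** We return to the cube, with $a=1/2$. For a function $\Omega:(0,1]\to[0,\infty)$, let
$$\mathbb G_\Omega=\{g:\ \Delta_{\mathcal K,g}(h,0)\le\Omega(h)\ \ \forall h\in(0,1]\}.$$

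**Theorem 3.** *There are $c,C>0$, depending only on $d,r,\mathcal K$, with the following property. For every $\Omega$ and $\varepsilon$, with $\psi_\varepsilon(\Omega)=\inf_{0<h\le1}\{\Omega(h)+\varepsilon\sqrt{\ln(e/h)/h}\}$,*
$$c\,\psi_\varepsilon(\Omega)\le\mathcal R_\varepsilon(\mathbb G_\Omega,\mathcal D)\le\sup_{g\in\mathbb G_\Omega,\ \theta^*}\mathcal R^{(\varepsilon)}_{r,x}(\hat F_{\mathcal K},F)\le C\,\psi_\varepsilon(\Omega).$$

Hence the bound $A^{(\varepsilon)}_{f,\theta^*}(x)$ of Theorem 1 is, up to constants, the minimax risk over all links whose bias is no larger than that of $f$. The choice $\Omega(h)=Lh^\beta$ gives the Hölder rate of [7, 13], with smoothness now required at a single point.

**Definition 2.** An admissible class $\mathbb G$ is *$A$-regular* if it is translation invariant and $\chi\mathbb G\subset A\mathbb G$ for some $A$-Lipschitz function $\chi$ supported in $[-1/4,1/4]$ with $\chi(0)=1$.

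The usual Hölder, Sobolev, Nikol'skii and Besov balls of continuous functions are regular. So is a ball of any normed function space that is invariant under translations and reflection and on which such a cut-off acts boundedly.

**Theorem 4.** *There are $c,C>0$, depending only on $d,r,A$, such that the following holds for every $\varepsilon>0$.*

*(i) Every $A$-regular class satisfies $c\,\omega_1(\varepsilon,\mathbb G)\le\mathcal R_\varepsilon(\mathbb G,\mathcal D)\le C\,\omega_1(\varepsilon,\mathbb G)$.*

*(ii) For every family of $A$-regular classes that is totally ordered by inclusion, there is one estimator $\hat F$ such that, for each $\mathbb G$ in the family,*
$$\sup_{g\in\mathbb G,\ \theta^*}\mathcal R^{(\varepsilon)}_{r,x}(\hat F,F)\le C\big(\mathcal R_\varepsilon(\mathbb G,\mathcal D)+\varepsilon\big).$$

The exact constant in Theorem 2 is proved only for a ball centred at $x$. We make no claim about computational cost, or about $L_r$ rates beyond the global inequality of Theorem 1.

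## 3. Proofs

We use Dudley's entropy bound, Gaussian concentration for suprema, and the classical polynomial inequalities of Markov, Bernstein, Nikol'skii and Jackson. We also use *Abel summation* in the following form. If the partial sums of a nonnegative sequence $(\alpha_n)$ are at most those of $(\beta_n)$, then $\sum\alpha_nc_n\le\sum\beta_nc_n$ for every nonincreasing sequence $c_n\ge0$.

### 3.1. Auxiliary results

**Lemma 1.** *The following hold.*

*(a) $\int e_{n,\theta}\,e_{m,\nu}=\mathbf 1_{n=m}\,\rho_n(\theta^\top\nu)$.*

*(b) $\rho_n(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,U\big)^n$, where $U$ has density proportional to $(1-u^2)^{d/2-1}$ on $[-1,1]$.*

*(c) $|\rho_n(\cos\varphi)|\le\min\{1,C_d/(n\sin\varphi)\}$ for $n\ge1$ and $0<\varphi<\pi$.*

*(d) $\rho_n\ge-1/2$ on $[-1,1]$ for even $n$.*

**Lemma 2.** *Suppose that $\|k\|\le s$ and that $k$ is $s\Lambda$-Lipschitz on $[-a,a]$, where $\Lambda\ge1$. Then $|k|_\tau\le C(d,a)\,s\sqrt{\tau+\ln\Lambda}$.*

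**Lemma 3.** *If $\mathbb G$ is admissible and $\omega_\tau(\varepsilon,\mathbb G)<\infty$, there is an even $k\in H$ with*
$$\sup_{g\in\mathbb G}|g(0)-\langle k,g\rangle|+\varepsilon|k|_\tau\le\omega_\tau(\varepsilon,\mathbb G).$$

Let $\mathbb P_{g,\theta}$ be the law of the data on $B$, and let $\mathbb P_0$ be the law of pure noise.

**Lemma 4.** *For $\alpha,\eta\in(0,1)$ there is $m_0(\alpha,\eta,d)$ with the following property. Suppose that $m\ge m_0$, $\Pi_mg=0$, and $\|\Pi_ng\|^2\le2\alpha(d-1)\varepsilon^2\ln(n+1)$ for all $n$. Then some mixture $\int\mathbb P_{g,\theta}\,\pi(\mathrm d\theta)$ is within $\eta$ of $\mathbb P_0$ in total variation.*

For lower bounds on the cube, primes refer to the ball $B'\supset\mathcal D$ with centre $x$ and radius $2\sqrt d$. The weight $w'$ is smooth and positive on $[-1,1]$. Let $p$ be a polynomial of degree at most $n$ with $\|p\|'=1$. By the Nikol'skii and Markov inequalities, $q=pw'$ satisfies on $[-1,1]$
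$$\|q\|_{L_2}\le C,\qquad \sup|q|\le C(n+1),\qquad \operatorname{Lip}(q)\le C(n+1)^3.\tag{5}$$

**Lemma 5.** *Let $\mathbb G$ be $A$-regular and $a=1/2$. With $C=C(d,A)$,*
$$\omega_1(\varepsilon,\mathbb G)\le C\omega_1'(\varepsilon,\mathbb G),\qquad \omega_\tau(\varepsilon,\mathbb G)\le C\big(\omega_1'(\varepsilon,\mathbb G)+2^\tau\varepsilon\big)\quad(\tau\ge1).$$

### 3.2. Proof of Proposition 1

Here $k$ is a single kernel, with coefficients $k_n=\langle k,p_n\rangle$. For even $n$ put
$$\phi_n(\theta,\nu)=\frac{e_{n,\theta}+e_{n,\nu}}{1+\rho_n(\theta^\top\nu)}.$$
By Lemma 1, these functions are orthogonal for different $n$, and $\|\phi_n\|_{L_2}^2=2/(1+\rho_n)\le4$. Markov's inequality gives $|\rho_n'|\le n^2$, so $\|e_{n,\theta}-e_{n,\theta'}\|_{L_2}\le n|\theta-\theta'|$. Consequently
$$\|\phi_n(\theta,\nu)-\phi_n(\theta',\nu')\|_{L_2}\le10n\big(|\theta-\theta'|+|\nu-\nu'|\big).\tag{6}$$

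**$1^0$. Proof of (i).** Let $I_0=\{0\}$ and $I_j=\{n:2^{2^{j-1}}\le n<2^{2^j}\}$ for $j\ge1$. Put $\kappa_j^2=\sum_{n\in I_j}k_n^2$.

Consider a polynomial $v$ with $|v_0|=1$ whose part on $I_j$ has squared norm at most $(d-1)2^j/4$ for each $j\ge1$, and with $v_1=0$. For $n\in I_j$,
$$\|\Pi_nv\|^2\le1+(d-1)2^{j-1}\le1+2(d-1)\ln(n+1),$$
so $v\in V_1$. Aligning $v$ with $k$ on each block gives
$$\kappa_0+\sqrt{d-1}\sum_{j\ge1}2^{j/2}\kappa_j\le2|k|_1.\tag{7}$$

Let $\Phi^{(j)}$ be the part of $\Phi$ on $I_j$. Its norm is at most $2\kappa_j$, and by (6) its Lipschitz constant is at most $10\cdot2^{2^j}\kappa_j$. Dudley's bound on $\mathbb S^{d-1}\times\mathbb S^{d-1}$ gives, with an absolute constant,
$$\mathbb E\max_{\theta,\nu}|W(\Phi^{(j)}_{\theta,\nu})|\le C\kappa_j\sqrt{d\,2^j},\qquad j\ge1.$$
The term $j=0$ does not depend on $(\theta,\nu)$ and contributes at most $\kappa_0$. Summing and using (7) proves (i).

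It also shows that $\sum_jY(\Phi^{(j)}_{\theta,\nu})$ converges uniformly, almost surely. Each partial sum is a continuous function of $(\theta,\nu)$ and of finitely many moments of $Y_\varepsilon$ on $B$. So $T_k$ is well defined and has a version that is jointly measurable in $x$ and the data. The tail bound is Gaussian concentration, since $\|\Phi_{\theta,\nu}\|_{L_2}\le2\|k\|$.

**$2^0$. The bias.** On $B$ we have $F=\sum g_ne_{n,\theta^*}$. By Lemma 1(a), $\int\Phi_{\theta^*,\nu}F=\langle k,g\rangle$ for every $\nu$. Since $\Phi_{\theta,\nu}=\Phi_{\nu,\theta}$,
$$\langle k,g\rangle-\varepsilon Z_k\le\min_\theta Y(\Phi_{\theta,\theta^*})\le T_k\le\max_\nu Y(\Phi_{\theta^*,\nu})\le\langle k,g\rangle+\varepsilon Z_k.$$

**$3^0$. A decomposition for (ii).** By $1^0$ and Fatou's lemma we may assume that $k$ is a polynomial. Constants may now depend on $d$. Write $\theta=\theta^*$ and $Q_n(\nu)=\rho_n(\theta^\top\nu)\phi_n(\theta,\nu)$. Then
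$$\Phi_{\theta,\nu}=\sum k_ne_{n,\theta}+\sum k_ne_{n,\nu}-\sum k_nQ_n(\nu).\tag{8}$$
The first sum contributes at most $\|k\|$ to $\mathbb EZ_k$.

**$4^0$. The third sum.** Let $s(\nu)=\sqrt{1-(\theta^\top\nu)^2}$. For $n\ge2$, (6) and Lemma 1(c) give
$$\|Q_n(\nu)-Q_n(\nu')\|_{L_2}\le C\min\Big\{n|\nu-\nu'|,\ \frac1{n\,(s(\nu)\wedge s(\nu'))}\Big\}\le C\sqrt{\frac{|\nu-\nu'|}{s(\nu)\wedge s(\nu')}}.$$

Fix $j\ge1$, $N=2^{2^j}$ and $u\in(0,1)$. The set $\{s\le u/N\}$ consists of two caps of diameter at most $Cu/N$. The rest of the sphere is covered by at most $C\ln(eN/u)$ zones $\{\ell/2<s\le\ell\}$. Each zone splits into at most $Cu^{-2(d-1)}$ sets of diameter at most $u^2\ell$.

On each of these pieces, and on each cap, $\sum_{n\in I_j}k_nQ_n$ varies by at most $Cu\kappa_j$ in $L_2$. Dudley's bound therefore gives
$$\mathbb E\max_\nu\Big|W\Big(\sum_{n\in I_j}k_nQ_n(\nu)\Big)\Big|\le C\kappa_j\sqrt{j+1}.$$
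This also holds for $j=0$. Since $\sqrt{j+1}=o(2^{j/2})$, (7) shows that the third sum contributes at most $\delta|k|_1+C_\delta\|k\|$.

**$5^0$. The second sum.** We use the finer blocks $E_j=\{n:j^2\le\ln(n+1)<(j+1)^2\}$, $j\ge0$. Let $v^{(j)}$ be the part of $k$ on $E_j$, normalised to unit norm, or zero if that part vanishes. Put
$$\zeta_j(\nu)=W\Big(\sum_n v^{(j)}_ne_{n,\nu}\Big),\qquad S_J=\max_\nu\Big(\sum_{j\le J}\zeta_j(\nu)^2\Big)^{1/2}.$$
For fixed $\nu$, the $\zeta_j(\nu)$ are independent, and each is standard normal or zero. For $j\le J$, $\zeta_j$ is a polynomial in $\nu$ of degree at most $N=e^{(J+1)^2}$.

Take a geodesic net of mesh $1/(N(J+2))$ with at most $(CN(J+2))^{d-1}$ points. By Bernstein's inequality on great circles, $S_J$ is at most $(J+2)/(J+1)$ times the maximum over the net. At each point of the net, the norm of $(\zeta_j)_{j\le J}$ is a 1-Lipschitz function of a standard Gaussian vector, with mean at most $\sqrt{J+1}$. Hence
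$$\mathbb ES_J\le\frac{J+2}{J+1}\Big(\sqrt{J+1}+\sqrt{2(d-1)\ln(CN(J+2))}\Big)\le\sqrt{2(d-1)}\,J+C\sqrt{J+1}.$$

The variable $S_J$ is the supremum of a Gaussian process with variance at most one. Concentration thus gives
$$\sum_{J\ge0}\mathbb E\big(S_J-(1+\delta)\sqrt{2(d-1)}\,J\big)_+\le C_\delta.$$
It follows that $S=\sup_JS_J/\sqrt{\tau+2(d-1)J^2}$ satisfies $\mathbb ES\le1+\delta+C_\delta\tau^{-1/2}$.

For any $\nu$, let $v=\sum_j\zeta_j(\nu)v^{(j)}$. If $n\in E_j$, then
$$\|\Pi_nv\|\le S_j\le S\sqrt{\tau+2(d-1)\ln(n+1)}.$$
So $v\in S\,V_\tau$, and $|W(\sum k_ne_{n,\nu})|=|\langle k,v\rangle|\le S\,|k|_\tau$.

Adding the three contributions in (8), and using $\|k\|\le\tau^{-1/2}|k|_\tau$, we obtain
$$\mathbb EZ_k\le(1+2\delta+C_\delta\tau^{-1/2})\,|k|_\tau.$$
This proves (ii). ∎

### 3.3. Proof of Proposition 2

Let $\xi=\sup_i\big(Z_{k_i}-(\lambda-1)\sigma_i\big)_+$ and $z_i=2\sqrt{r(i+1)}$. By (4) and Proposition 1(i), $\mathbb EZ_{k_i}+2\|k_i\|z_i\le(\lambda-1)\sigma_i$. Hence
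$$\mathbb P\big(Z_{k_i}-(\lambda-1)\sigma_i>2\|k_i\|z\big)\le e^{-2r(i+1)}e^{-z^2/2},\qquad z\ge0.$$
Therefore $(\mathbb E\xi^r)^{1/r}\le C\sqrt r\,\sigma_0\sum_i2^ie^{-2i}\le C(r)\sigma_0$.

Fix $j$ with $b_j<\infty$. For $i\ge j$ we have $|T_{k_i}-g(0)|\le b_j+\mathrm{TH}_i+\varepsilon\xi$. Since the thresholds are nondecreasing, $R_j\le2b_j+2\varepsilon\xi$. By the definition of $\hat\jmath$,
$$|T_{k_{\hat\jmath}}-T_{k_j}|\le R_{j\wedge\hat\jmath}+2\,\mathrm{TH}_{j\vee\hat\jmath}\le2(R_j+2\,\mathrm{TH}_j).$$
Thus $|\hat F(x)-g(0)|\le5(b_j+\mathrm{TH}_j+\varepsilon\xi)$, and the claim follows. ∎

### 3.4. Proof of Theorem 1

For $h\le1/2$, the function $\mathcal K_h$ is supported in $[-1/4,1/4]$, where $w$ is smooth and positive. So $\mathcal K_h/w$ has norm at most $Ch^{-1/2}$ and Lipschitz constant at most $Ch^{-2}$. Lemma 2 gives $|k_j|_{j+1}\le C_1\sqrt{(j+1)2^j}$. As $j+1\le2^j$, condition (4) holds.

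Since $\langle k_i,g\rangle=\int\mathcal K_{h_i}g$, we have $b_j\le\Delta_{\mathcal K,f}(h_j,x^\top\theta^*)$. Given $h\in(0,1]$, apply Proposition 2 with a $j$ such that $h/2\le h_j\le h$. This gives the local inequality. The global one follows by Jensen's inequality and Fubini's theorem. ∎

### 3.5. Proof of Theorem 2

**$1^0$. Upper bounds.** Suppose that the modulus is finite, and take $k$ from Lemma 3. By Proposition 1, the risk of $T_k$ on $\mathbb G$ is at most
$$\sup_{g\in\mathbb G}|g(0)-\langle k,g\rangle|+\varepsilon\big(\mathbb EZ_k+C\sqrt{r/\tau}\,|k|_\tau\big),$$
with $C$ absolute. Taking $\tau=r$ gives the upper bound in (i). Taking $\tau=\tau(\delta,d,r)$ large gives
$$\mathcal R_\varepsilon(\mathbb G,B)\le(1+2\delta)\,\omega_\tau(\varepsilon,\mathbb G).\tag{9}$$

**$2^0$. Lower bound in (i).** Let $g\in\mathbb G\cap\varepsilon V_r$ with $g(0)>0$. Replacing $g$ by its even part, we may assume that it is even. Let $M$ be the density, with respect to $\mathbb P_0$, of the mixture of the laws $\mathbb P_{g/4,\theta}$ with $\theta$ uniform. Put $\gamma_n=g_n/(4\varepsilon)$. By Lemma 1(a),
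$$\mathbb E_0M^2=\mathbb E\exp\Big(\sum_{m\ge0}\gamma_{2m}^2\,\rho_{2m}(t)\Big),$$
where $t$ is the inner product of two independent uniform directions.

Let $s=(d-1)/4$. Since $\ln(2N+1)\le2\sum_{m=1}^N1/m$,
$$\sum_{m=0}^N\gamma_{2m}^2\le\frac r{16}+s\sum_{m=1}^N\frac1m.$$
Lemma 1(b) gives $|\rho_{2m}(t)|\le\mathbb E_Uq^m$, where $1-q=(1-t^2)(1-U^2)$. Abel summation then yields
$$\sum_m\gamma_{2m}^2\rho_{2m}(t)\le\frac r{16}-s\ln(1-t^2)-s\,\mathbb E\ln(1-U^2).$$

The variable $1-U^2$ is Beta$(d/2,1/2)$. With $\Psi$ the digamma function,
$$-\mathbb E\ln(1-U^2)=\Psi\big(\tfrac{d+1}2\big)-\Psi\big(\tfrac d2\big)\le\frac2d.$$
The variable $1-t^2$ is Beta$(2s,1/2)$, so
$$\mathbb E(1-t^2)^{-s}=\frac{\mathrm B(s,1/2)}{\mathrm B(2s,1/2)}\le2.$$
The last inequality holds because $s\,\mathrm B(s,1/2)=\int_0^1(1-y^{1/s})^{-1/2}\mathrm dy$ increases with $s$. Hence $\mathbb E_0M^2\le4e^{r/16}$.

By Jensen's inequality under the mixture, the two error probabilities of any test sum to at least
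$$\mathbb E_0\min(1,M)\ge\mathbb E_0\frac M{1+M}\ge\frac1{1+\mathbb E_0M^2}.$$
The target equals $0$ under $\mathbb P_0$ and $g(0)/4$ under the mixture. Therefore
$$\mathcal R_\varepsilon(\mathbb G,B)\ge\frac{g(0)}8\big(10e^{r/16}\big)^{-1/r}\ge\frac{g(0)}{90}.$$

**$3^0$. Proof of (ii).** Write $\omega_\tau=\omega_\tau(\varepsilon,\mathbb G)$. For any polynomial $p$ with $\|p\|\le1$, absorption gives $\liminf_{\varepsilon\to0}\omega_1/\varepsilon\ge p(0)$. Evaluation at zero is unbounded on such polynomials, so $\omega_1/\varepsilon\to\infty$.

Fix $\tau\ge1$ and $\alpha,\eta\in(0,1/2)\cup[1/2,1)$ with $\eta<1/2$. Choose $m\ge m_0(\alpha,\eta,d)$ such that
$$\tau\le2(\alpha^{-1}-1)(d-1)\ln(m+1).$$
Polynomials of degree at most $m$ form a finite-dimensional space. Hence there is $L=L(m,\tau,\mathbb G)$ such that, for each $g\in\mathbb G\cap\varepsilon V_\tau$, the polynomial $\Pi_mg$ coincides on $[-a,a]$ with some $\bar g\in L\varepsilon\,\mathbb G$, and $|\bar g(0)|\le L\varepsilon$.

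The function
$$\tilde g=\frac{\alpha(g-\bar g)}{1+L\varepsilon}$$
belongs to $\mathbb G$. By the choice of $m$, it satisfies the assumptions of Lemma 4, and in particular it lies in $\varepsilon V_1$.

Let $\mathbb P_\pm$ be the mixtures that Lemma 4 provides for $\pm\tilde g$. Every estimator $T$ satisfies
$$\tfrac12\big(\mathbb E_+|T-\tilde g(0)|+\mathbb E_-|T+\tilde g(0)|\big)\ge|\tilde g(0)|\int\min(\mathrm d\mathbb P_+,\mathrm d\mathbb P_-)\ge(1-2\eta)|\tilde g(0)|.$$
Taking the supremum over $g$, we find
$$\min\Big\{\omega_1,\ \frac{\mathcal R_\varepsilon(\mathbb G,B)}{1-2\eta}\Big\}\ge\alpha\,\frac{\omega_\tau-L\varepsilon}{1+L\varepsilon}.$$
Let $\varepsilon\to0$, and then $\alpha\to1$ and $\eta\to0$. We get $\omega_\tau/\omega_1\to1$ for every fixed $\tau$, and $\liminf\mathcal R_\varepsilon(\mathbb G,B)/\omega_1\ge1$. Together with (9), this proves (ii). ∎

### 3.6. Proof of Theorem 3

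The upper bound is Theorem 1. For the lower bound, note that more data can only lower the minimax risk. So Theorem 2(i) gives, for every admissible class,
$$\mathcal R_\varepsilon(\mathbb G,\mathcal D)\ge\mathcal R_\varepsilon(\mathbb G,B')\ge\omega_1'(\varepsilon,\mathbb G)/90.\tag{10}$$
The class $\mathbb G_\Omega$ is admissible. Write $\psi=\psi_\varepsilon(\Omega)$. It suffices to find $g\in\mathbb G_\Omega\cap\varepsilon V_1'$ with $g(0)=c\psi$.

If $\psi\le2\varepsilon$, the constant function $c\psi$ will do. Otherwise define $h_0\in(0,1)$ by $\varepsilon\sqrt{\ln(e/h_0)/h_0}=\psi/2$, and take
$$g=c\psi\,\mathbf 1_{[-h_0/2,\,h_0/2]}.$$
For $h\le h_0$ we have $\Delta_{\mathcal K,g}(h,0)=0$. For $h>h_0$ we have $\Omega(h)\ge\psi/2$, while $\Delta_{\mathcal K,g}(h,0)\le c\psi\|\mathcal K\|_1$. So $g\in\mathbb G_\Omega$ when $c$ is small.

By (5),
$$\|\Pi_n'g\|'\le Cc\,\varepsilon\sqrt{\ln(e/h_0)}\,\min\{1,(n+1)\sqrt{h_0}\}\le C'c\,\varepsilon\sqrt{1+\ln(n+1)}.$$
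For the last step, consider separately $n+1\ge h_0^{-1/4}$ and $n+1<h_0^{-1/4}$. Hence $g\in\varepsilon V_1'$ when $c$ is small. ∎

### 3.7. Proof of Theorem 4

The upper bound in (i) follows from Theorem 2(i) on $B\subset\mathcal D$, because $\omega_r\le\sqrt r\,\omega_1$. The lower bound follows from (10) and Lemma 5.

For (ii), let $\mathbb G^j$ be the union of $\{0\}$ and of all classes in the family with $\mathcal R_\varepsilon(\mathbb G,\mathcal D)\le2^j\varepsilon$. The sets $\mathbb G^j$ increase with $j$. They are admissible because the family is totally ordered. Applying (10) and Lemma 5 to each class in the union gives
$$\omega_{j+1}(\varepsilon,\mathbb G^j)\le C_22^j\varepsilon.$$

Put $\sigma_j=C_22^j$. Lemma 3 provides even kernels $k_j$ with $|k_j|_{j+1}\le\sigma_j$ and with bias at most $\varepsilon\sigma_j$ on $\mathbb G^j$. Thus (4) holds, and $b_j=0$ for $g\in\mathbb G^j$.

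By Proposition 2, the selected estimator has risk at most $C2^j\varepsilon$ on $\mathbb G^j$, for every $j$. For a class with finite minimax risk, take the least $j\ge0$ with $\mathcal R_\varepsilon(\mathbb G,\mathcal D)\le2^j\varepsilon$. ∎

## Appendix

**Proof of Lemma 1.** Assertion (a) is classical; see [15] for $d=2$ and [17] for general $d$. It follows because the uniform law on the unit ball of $\mathbb R^d$ is the projection of the uniform law on $\mathbb S^{d+1}$, on which the $e_{n,\theta}$ become zonal harmonics of degree $n$.

Assertion (b) is Laplace's integral [16, (18.10.4)], and it implies $|\rho_n|\le1$. Assertion (c) follows by parity from the estimate $|\rho_n(\cos\varphi)|\le C_d(n\varphi)^{-d/2}$ for $1/n\le\varphi\le\pi/2$ [20, §7.33].

For (d), Gegenbauer's connection formula [16, (18.18.16)] has nonnegative coefficients when passing from the parameter $d/2\ge1$ to the parameter $1$. So, for even $n$, $\rho_n(\cos\varphi)$ is a convex combination of the functions
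$$\frac{\sin((m+1)\varphi)}{(m+1)\sin\varphi},\qquad m\le n\text{ even}.$$
By symmetry take $\varphi\le\pi/2$. Such a function can be negative only if $(m+1)\varphi>\pi$. In that case $(m+1)\sin\varphi\ge2(m+1)\varphi/\pi>2$. ∎

**Proof of Lemma 2.** Jackson's theorem gives $\|k-\Pi_nk\|\le Cs\Lambda/n$. Let $n_i=2^i\lceil\Lambda\rceil$. For $v\in V_\tau$,
$$\langle k,v\rangle\le s\|\Pi_{n_0}v\|+\sum_{i\ge0}\|k-\Pi_{n_i}k\|\,\|\Pi_{n_{i+1}}v\|\le Cs\sum_{i\ge0}2^{-i}\sqrt{\tau+\ln\Lambda+i}.\qquad∎$$

**Proof of Lemma 3.** This is the duality of optimal recovery [5], applied to the norm $\|\cdot\|_*$ on $H$ whose unit ball is $V_\tau$. Note that $\|\cdot\|_*\le\|\cdot\|$.

The function $u\mapsto\omega_\tau(u,\mathbb G)$ is finite, nonnegative, nondecreasing and concave. Let $s\ge0$ be a supergradient at $\varepsilon$, and put $b=\omega_\tau(\varepsilon,\mathbb G)-s\varepsilon$. Then $g(0)-b\le s\|g\|_*$ on $\mathbb G$. Define
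$$N(v)=\inf_{t\ge0,\ g\in\mathbb G}\big\{s\|v+tg\|_*-t\,(g(0)-b)\big\},\qquad v\in H.$$
We have $|N(v)|\le s\|v\|_*$, and $N$ is sublinear because $\mathbb G$ is convex.

By the Hahn–Banach and Riesz theorems, there is $k\in H$ with $\langle k,\cdot\rangle\le N$. Hence $|k|_\tau\le s$, and $-\langle k,g\rangle\le N(-g)\le b-g(0)$ on $\mathbb G$. The symmetries of $\mathbb G$ give $|g(0)-\langle k,g\rangle|\le b$, and they allow us to replace $k$ by its even part. ∎

**Proof of Lemma 4.** We compare the likelihood ratio with a multiplicative cascade, following Kahane [9] and Kahane and Peyrière [10]. Cascades were used for a detection problem on trees in [1]. We need two published inequalities.

- *Kahane's inequality* [9]. Let $X,X'$ be finite centred Gaussian vectors with $\mathbb EX_iX_j\le\mathbb EX_i'X_j'$ for all $i,j$. Let $\pi_i\ge0$, and let $G$ be convex with polynomial growth. Then $\mathbb E\,G\big(\sum\pi_ie^{X_i-\mathbb EX_i^2/2}\big)$ is at most the same expression for $X'$.
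- *The von Bahr–Esseen inequality* [2]. For independent centred $\xi_i$ and $1\le\mu\le2$, we have $\mathbb E|\sum\xi_i|^\mu\le2\sum\mathbb E|\xi_i|^\mu$.

**$1^0$. The covariance.** Let $\Gamma=2\alpha(d-1)$ and $X(\theta)=\varepsilon^{-1}W(\sum g_ne_{n,\theta})$. For directions at angle $\varphi\in(0,\pi/3]$, Lemma 1(c) and Abel summation give
$$\mathbb EX(\theta)X(\nu)\le\Gamma\sum_{n\ge1}\frac1n\min\Big\{1,\frac C{(n\vee m)\varphi}\Big\}\le\min\Big\{\Gamma\ln\frac1\varphi+C,\ \frac{C(2+\ln m)}{m\varphi}\Big\}.\tag{11}$$

**$2^0$. The prior.** Since $\alpha<1$, we can choose an integer $b\ge2$ and numbers $v>0$, $\mu\in(1,2]$ such that, with $Q=b^{d-1}$,
$$\Gamma\ln(2b)<v,\qquad \mu v<2\ln Q.$$
To a word $i=(i_1,\dots,i_J)$ with letters in $\{0,\dots,b-1\}^{d-1}$ we associate
$$z_i=\frac1{2\sqrt{d-1}}\sum_{l=1}^J2i_l(2b)^{-l},\qquad \theta_i=\big(z_i,\sqrt{1-|z_i|^2}\big).$$
Let $\pi$ be uniform on these $Q^J$ directions. As $|z_i|\le1/2$, all pairwise angles are at most $\pi/3$.

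If the longest common prefix of two words has length $l<J$, their angle is at least $(2b)^{-l-1}/(2\sqrt{d-1})$. By (11), the corresponding covariance is at most
$$\min\big\{\Gamma l\ln(2b)+C_b,\ \ C_b(2b)^l(2+\ln m)/m\big\}.\tag{12}$$

**$3^0$. The comparison.** Fix $\sigma>0$ and an integer $l_0$, both to be chosen in $4^0$. For $l$ beyond some $l_1$, the first term in (12) is at most $v(l-l_0)$. For $l\le l_1$ and $m\ge m_0$ large, the second term is at most $\sigma^2$. Finally choose $J>l_0$ with $v(J-l_0)\ge\|g\|^2/\varepsilon^2$, which takes care of the variances.

The covariance of $(X(\theta_i))$ is then bounded entrywise by $\sigma^2+v(l-l_0)_+$. This is the covariance of
$$X_i'=\sigma\zeta+\sqrt v\sum_{l_0<l\le J}\zeta_{i|l},$$
where $i|l$ is the prefix of length $l$ and all the $\zeta$'s are independent standard normal variables.

Let $M$ be the density of the mixture with respect to $\mathbb P_0$. Kahane's inequality with $G(y)=|y-1|$ gives
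$$\mathbb E_0|M-1|\le\mathbb E\big|e^{\sigma\zeta-\sigma^2/2}-1\big|+\mathbb E|M_J-1|,$$
where
$$M_l=Q^{-l}\sum_{|i|=l}\ \prod_{l_0<l'\le l}e^{\sqrt v\,\zeta_{i|l'}-v/2},\qquad M_{l_0}=1.$$

**$4^0$. The cascade.** Given the first $l-1$ generations, $M_l-M_{l-1}$ is a sum of $Q^l$ independent centred terms. The von Bahr–Esseen inequality gives
$$\mathbb E|M_l-M_{l-1}|^\mu\le4\big(e^{\mu v/2}/Q\big)^{(\mu-1)l}.$$
The ratio in brackets is less than one. So $\mathbb E|M_J-1|\le\eta$ for $l_0$ large, uniformly in $J$. For $\sigma$ small, the other term is also at most $\eta$.

These choices, and hence $m_0$, depend only on $\alpha,\eta,d$. The total variation distance is $\frac12\mathbb E_0|M-1|\le\eta$. ∎

**Proof of Lemma 5.** Let $g\in\mathbb G\cap\varepsilon V_\tau$ and $\bar g=\chi g$. Then $\bar g\in A\mathbb G$ and $\bar g(0)=g(0)$.

Suppose that, on $[-1/4,1/4]$, a function $\phi$ has $L_2$ norm at most $s$ and Lipschitz constant at most $s\Lambda$, with $\Lambda\ge1$. Then $|\phi|\le Cs\Lambda$ there. Lemma 2, applied to $\chi\phi/w$, gives
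$$\Big|\int\bar g\,\phi\Big|\le C\varepsilon s\sqrt{\tau+\ln\Lambda}.\tag{13}$$

First take $\tau=1$ and $\phi=q$ as in (5). Then $\|\Pi_n'\bar g\|'\le C\varepsilon\sqrt{1+\ln(n+1)}$. Hence $\bar g/C\in\mathbb G\cap\varepsilon V_1'$ for $C$ large, which proves the first inequality.

For the second, let $\eta=2^{-\tau}$. Apply (13) to the triangular probability density on $[-\eta,\eta]$. The resulting average of $\bar g$ is at most $C\varepsilon\eta^{-1/2}\sqrt\tau\le C2^\tau\varepsilon$. So there is $z\in[-\eta,\eta]$ with $\bar g(z)\le C2^\tau\varepsilon$. The function $\tilde g=\bar g-\bar g(\cdot+z)$ belongs to $2A\mathbb G$, and
$$\tilde g(0)\ge g(0)-C2^\tau\varepsilon.$$

For $p$ and $q$ as in (5), we have $\langle\tilde g,p\rangle'=\int\bar g\,\phi$ with $\phi=q-q(\cdot-z)$. Here (13) applies with $s=C\min\{1,\eta(n+1)^3\}$ and $\Lambda=(n+1)^3/\eta$. Therefore
$$\|\Pi_n'\tilde g\|'\le C\varepsilon\min\{1,\eta(n+1)^3\}\sqrt{\tau+\ln(n+1)}\le C\varepsilon\sqrt{1+\ln(n+1)}.$$
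For the last step, either $(n+1)^3\ge\eta^{-1/2}$, in which case $\tau\le C\ln(n+1)$, or the minimum is at most $2^{-\tau/2}$.

Thus $\tilde g/C\in\mathbb G\cap\varepsilon V_1'$, and $g(0)\le C\omega_1'(\varepsilon,\mathbb G)+C2^\tau\varepsilon$. ∎

## References

1. Arias-Castro, E., Candès, E., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.
2. von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
3. Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32.
4. Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46.
5. Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
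6. Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19.
7. Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* 14.
8. Juditsky, A. and Nemirovski, A. (2018). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355.
9. Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9.
10. Kahane, J.-P. and Peyrière, J. (1976). Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22.
11. Lepski, O. (1990). A problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
12. Lepski, O., Mammen, E. and Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* 25.
13. Lepski, O. and Serdyukova, N. (2013). Estimation adaptative dans le modèle single-index par l'approche d'oracle. arXiv:1304.6958. Full version: *Math. Methods Statist.* 22, arXiv:1111.3563.
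14. Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.* 42.
15. Logan, B. F. and Shepp, L. A. (1975). Optimal reconstruction of a function from its projections. *Duke Math. J.* 42.
16. *NIST Digital Library of Mathematical Functions*, Chapter 18.
17. Petrushev, P. (1998). Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.* 30.
18. Serdyukova, N. (2018). Lower bounds in estimation at a point under multi-index constraint. *Statist. Probab. Lett.* 138.
19. Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.
20. Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
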